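\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Integrated Sensing and Communication with a Message-Oblivious State Helper: Exact Regions for Full-Support Feedback at Small Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender communicates over a state-dependent channel and estimates its state with the aid of a rate-limited state helper and a rate-limited feedback helper. Earlier capacity results for this model let the state helper learn the message. We obtain exact regions when it does not. We assume finite alphabets, a distortion measure that vanishes exactly for correct estimates, and feedback symbols that never rule out a state. Below a positive distortion threshold that depends on the model, the whole capacity-compression-distortion region is single-letter in two settings. The first has perfect feedback, a receiver that knows the state, and help that arrives before transmission. The second has lossy feedback of any rate, help that arrives after transmission, and a feedback helper that knows or decodes the message. As a special case, the 1979 inner bound for lossy source coding with one helper is exact at small distortion for every full-support source pair and every helper rate. We also treat losslessly compressed feedback at interior rate pairs, and Gaussian fading with late help when the echo is weak or the distortion is small.
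\end{abstract}

\section{Introduction}
Side information at a decoder is well understood when it is memoryless. The optimal rate is known for lossless reconstruction, even if the side information is itself compressed \cite{wyner75,ak75}, and for lossy reconstruction if it is not compressed \cite{wz76}.

Much less is known outside these cases. For lossy reconstruction with compressed side information, called the one-helper problem, Berger, Housewright, Omura, Tung and Wolfowitz gave an inner bound in 1979 \cite{bhotw79}. Matching converses exist for Gaussian sources \cite{oohama97} and for logarithmic loss \cite{cw14}, but the underlying scheme can be suboptimal for sources with common components \cite{wka11}. A second difficulty appears when the side information depends on a codeword. It then has memory, and the standard converse loses the Markov chain that the coding scheme needs.

Both difficulties arise in integrated sensing and communication (ISAC). In the basic model \cite{kck18,akwc24}, a sender estimates the channel state from its codeword and a feedback signal. Chen, Boche, Oechtering and Skoglund \cite{chen25} added two rate-limited helpers, one observing the state and one observing the feedback. The state helper can describe the state early, which improves communication as in \cite{rss05}, or late, which is cheaper because the description can be binned. The inner and outer bounds of \cite{chen25} differ in whether the late description may depend on the codeword, and the capacity results there assume that the state helper is told the message. The related work on action-dependent side information \cite{pw11,aasp14} does not meet this problem, since there the source encoder determines the actions.

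A sensor placed near a target will usually not know the message. This paper determines what such a \emph{message-oblivious} helper can achieve when accurate sensing is required. Our main results concern finite alphabets, distortion measures that vanish exactly for correct estimates, and \emph{positive} feedback channels, for which no feedback symbol rules out a state. For perfect feedback and a receiver that knows the state, we show that the inner bound of \cite{chen25}, including its tradeoff between early and late help, is the whole region at all sufficiently small distortions. The same holds at interior rate pairs when the feedback is compressed losslessly. We then allow lossy feedback of any rate, with late help and a feedback helper that knows or decodes the message, and again find the whole region at small distortion. This last result solves the one-helper problem at small distortion for every full-support source pair.

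Exact formulas at small distortion are classical for a single encoder \cite{gray71}. For two encoders, Berger and Yeung \cite{by89} solved the case in which one source is recovered losslessly, and Zamir and Berger \cite{zb99} obtained high-resolution asymptotics. The closest result is the recent work \cite{low26}. It compares weighted sums in the Berger--Tung inner bound and the Wagner--Anantharam outer bound \cite{wa08}, and shows that they meet for regular full-support pairs when both sources are reproduced at low distortion. In our lossy-feedback result only one source is reproduced. The other encoder may have any rate, so its optimal test channel can be far from the identity and need not be unique. In addition, our decoder's observations depend on an arbitrary channel code.

The converses introduce an artificial observation that is better than the feedback. This idea is taken from \cite{wa08} and from work on several decoders \cite{hb85,watanabe13}. We add two steps. The first replaces the sender's estimate by one that the state helper could have chosen. The second uses the tensorization of maximal correlation \cite{wits75} to show that the two helpers gain nothing by coordinating through other time instants.

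Section \ref{sec:results} defines the models and states the results. Section \ref{sec:examples} contains applications, including a Gaussian model. Achievability is shown in Section \ref{sec:ach}, and the converses in Section \ref{sec:conv}.

\section{Models and Results}\label{sec:results}
Logarithms are natural, $H_b$ is the binary entropy function, and $\KL$ is relative entropy. We write $\|\cdot\|$ for the $\ell_1$ norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Distributions are row vectors and channels are stochastic matrices. The sequence $T^n$ with its $i$th entry removed is $T^{n\setminus i}$. Alphabets are finite except in the Gaussian example.

\subsection{Models}
The state $S^n$ is i.i.d.\ with $P_S(s)>0$ for all $s$. The message $M$ is uniform on $[1:e^{nR}]$ and independent of $S^n$. A memoryless channel $P_{YZ|XS}$ produces the receiver's output $Y^n$ and the feedback $Z^n$. The state helper sends $M_{f_1}=f_1(S^n)$ at rate $R_{f_1}$, and the feedback helper sends $M_{f_2}$ at rate $R_{f_2}$. The sender forms the estimate $\hat S^n=h(M,M_{f_1},M_{f_2})$. As in \cite{chen25}, the input does not depend on the feedback. We study three settings.
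\begin{itemize}
\item \emph{Perfect feedback (PF).} Here $X^n=f(M,M_{f_1})$, the receiver decodes from $(Y^n,S^n)$, and $M_{f_2}=Z^n$.
\item \emph{Losslessly compressed feedback (LF).} This is PF with a rate-limited index $M_{f_2}=f_2(Z^n)$. The sender must also recover $Z^n$.
\item \emph{Coarse feedback with late help (CF).} Here $X^n=f(M)$ and $M_{f_2}=f_2(M,Z^n)$, and $Z^n$ need not be recovered. The receiver decodes from $Y^n$, which may contain $S^n$.
\end{itemize}
If $Z=Y$ in CF, the feedback helper can run the receiver's decoder, so giving it $M$ does not change the region.

\begin{definition}
A tuple $(R,R_{f_1},R_{f_2},D)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has rates within $\epsilon$ of the given ones, error probabilities at most $\epsilon$, and $\frac1n\sum_i\E[d(S_i,\hat S_i)]\le D+\epsilon$. The sets of rates achievable at distortion $D$ are denoted by $C_{PF}(D)$, $C_{LF}(D)$ and $C_{CF}(D)$. The rate $R_{f_2}$ is omitted in PF.
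\end{definition}

We assume throughout that $\cS\subseteq\hat\cS$ and that $d:\cS\times\hat\cS\to[0,\infty)$ satisfies
\begin{equation}\label{eq:faithful}
d(s,\hat s)=0\quad\text{if and only if}\quad \hat s=s .
\end{equation}

\begin{definition}
The feedback channel is \emph{block-positive} if there is a non-injective map $k$ on $\cS$ such that, for each $(x,z)$, the set $\{s:P_{Z|XS}(z|x,s)>0\}$ is either empty or a level set of $k$. It is \emph{positive} if $k$ is constant.
\end{definition}
If $|\cS|\ge2$, every feedback channel without zero entries is positive. Block-positive channels may be decomposable, with common component $K=k(S)$.

\subsection{Perfect Feedback}
Let $\cR_{PF}(D)$ be the set of pairs $(R,R_{f_1})$ such that
\begin{align}
R&\le I(X;Y|S,V_{11}),\label{eq:pf1}\\
R_{f_1}&\ge I(V_{11};S)+I(V_{12};S|X,Z,V_{11})\label{eq:pf2}
\end{align}
for some distribution
\begin{equation}\label{eq:pflaw}
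P_SP_{V_{11}V_{12}|S}P_{X|V_{11}}P_{YZ|XS},\qquad V_{12}\in\cS,\quad \E[d(S,V_{12})]\le D .
\end{equation}

\begin{theorem}\label{thm:pf}
Assume \eqref{eq:faithful} and a positive feedback channel. There is $D_c>0$, depending only on $(P_S,P_{YZ|XS},d)$, such that
\[
C_{PF}(D)=\cR_{PF}(D)\qquad\text{for all }0\le D<D_c .
\]
\end{theorem}

\emph{Role of the auxiliary random variables:} The variable $V_{11}$ is the early description, which selects the channel codebook, and $V_{12}$ is the late one. For $Z=Y$, the region is the inner bound of \cite[Corollary 1]{chen25} with the estimate taken to be $V_{12}$ itself. That inner bound is therefore tight for $D<D_c$. The feedback is needed only to resolve the binning, and the helper knows the sender's estimate, as in coding with common reconstruction \cite{steinberg09}.

\emph{Sketch of the converse:} We construct a slightly noisy copy $T^n$ of the state from which the feedback can be simulated for every codeword. The helper's rate splits into the information that it gives about $T^n$ and the information that it gives about $S^n$ beyond $T^n$. The second part does not involve the codeword. The first does, but changing a fraction $\delta$ of the estimates changes our bound on it by only $O(\delta)$. When distortion is expensive enough, it therefore never pays to let the estimate depend on the codeword or the feedback. Finally, the price of distortion tends to infinity as $D\to0$, except possibly near the largest communication rate, which we treat separately.

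\subsection{Losslessly Compressed Feedback}
Let $\cR_{LF}(D)$ be the set of triples that satisfy \eqref{eq:pf1}, \eqref{eq:pf2} and
\begin{align*}
R_{f_2}&\ge H(Z|X,V_{11},V_{12}),\\
R_{f_1}+R_{f_2}&\ge I(V_{11};S)+I(V_{12};S|X,Z,V_{11})+H(Z|X,V_{11})
\end{align*}
for some distribution \eqref{eq:pflaw}. We say that $(R,R_{f_2})$ has \emph{margin} $\delta$ if $R+\delta\le I(X;Y|S)$ and $R_{f_2}-\delta\ge H(Z|X,S)$ for some $P_{X|S}$. Margin zero is necessary even with an unlimited state helper.

\begin{theorem}\label{thm:lf}
Assume \eqref{eq:faithful} and a block-positive feedback channel. For every $\delta>0$ there is $D_c(\delta)>0$ with the following property. If $(R,R_{f_2})$ has margin $\delta$ and $0\le D<D_c(\delta)$, then $(R,R_{f_1},R_{f_2})$ belongs to $C_{LF}(D)$ if and only if it belongs to $\cR_{LF}(D)$.
\end{theorem}
In this range, the separate description of the common component used in \cite[Theorem 2]{chen25} is not needed.

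\subsection{Coarse Feedback with Late Help}
Let $\cR_{CF}(D)$ be the set of triples such that
\[
R\le I(X;Y|Q),\qquad R_{f_1}\ge I(V_{12};S|X,V_2,Q),\qquad R_{f_2}\ge I(V_2;Z|X,Q)
\]
for some distribution $P_QP_SP_{X|Q}P_{V_{12}|SQ}P_{YZ|XS}P_{V_2|XZQ}$ with $V_{12}\in\cS$ and $\E[d(S,V_{12})]\le D$.

\begin{theorem}\label{thm:cf}
Assume \eqref{eq:faithful} and a positive feedback channel. There is $D_c>0$, depending only on $(P_S,P_{Z|XS},d)$, such that
\[
C_{CF}(D)=\cR_{CF}(D)\qquad\text{for all }0\le D<D_c .
\]
\end{theorem}

By the support lemma \cite[Appendix C]{elgamal11}, we may take $|\mathcal V_{11}|\le|\cS|+4$, $|\mathcal Q|\le5$ and $|\mathcal V_2|\le|\mathcal Z|+1$. For $V_2$, the lemma is applied to each $(q,x)$ separately. Time sharing can be absorbed into $V_{11}$ or $Q$. Hence the three single-letter regions are closed and convex, jointly in the rates and $D$.

\section{Examples and Applications}\label{sec:examples}
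\subsection{Lossy Source Coding with One Helper}
When $|\mathcal X|=1$, setting CF is the one-helper problem. Two encoders separately observe $S^n$ and $Z^n$, and the decoder reproduces only $S^n$. Theorem \ref{thm:cf} shows that the scheme of \cite{bhotw79} is optimal at small distortion.

\begin{corollary}
Let $P_{SZ}$ have full support, with $|\cS|\ge2$, and assume \eqref{eq:faithful}. There is $D_c>0$ such that, for $0\le D<D_c$, a pair $(R_{f_1},R_{f_2})$ is achievable if and only if
\[
R_{f_1}\ge I(\hat S;S|V_2,Q),\qquad R_{f_2}\ge I(V_2;Z|Q),\qquad \E[d(S,\hat S)]\le D
\]
for some distribution $P_QP_{SZ}P_{\hat S|SQ}P_{V_2|ZQ}$.
\end{corollary}
One threshold serves all helper rates, and no genericity or uniqueness assumption is needed.

\subsection{Binary Channel with Fading}
Consider the channel $Z=XS\oplus N$ of \cite{chen25} under Hamming distortion. Here $S$ is a uniform bit, $N\sim\text{Bernoulli}(q)$ with $0<q<\frac12$, and $Y=(Z,S)$. Suppose that the help is late and the feedback is perfect. This is setting CF with $R_{f_2}=\log2$, and $V_2=Z$ is optimal.

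The quantity $I(V_{12};S|X,Z)$ is convex in $P_{V_{12}|S}$ and is unchanged when the input and output of this test channel are both complemented. A binary symmetric test channel is therefore optimal. For $D<D_c$, the achievable triples $(R,R_{f_1},D)$ are thus those in the convex hull of the sets
\[
R\le\tfrac12\big(H_b(\alpha*q)-H_b(q)\big),\quad
R_{f_1}\ge(1-\alpha)\log2+\alpha H_b(q*\epsilon)-H_b(\epsilon),\quad D\ge\epsilon,
\]
where $\alpha\in[0,1]$, $\epsilon\in[0,\frac12]$, and $*$ is binary convolution. A helper that is told the message needs only $(1-\alpha)\log2+\alpha H_b(q)-H_b(D)$ for $D\le q$ \cite{chen25}. By the strict concavity of $H_b$, the oblivious helper needs strictly more whenever $R>0$ and $0<D<\min\{D_c,q\}$.

\subsection{Gaussian Channel with Fading}
For a Gaussian state the threshold is explicit. Let $Z=XS+N$, where $S$ and $N$ are independent standard Gaussians, and let $d(s,\hat s)=(s-\hat s)^2$. The input lies in a finite set $\mathcal X\subset\mathbb R$ with peak power $g=\max_{x\in\mathcal X}x^2>0$. The receiver's channel $P_{Y|XS}$ is arbitrary. Let $\cR_G$ be the closed convex hull, over all $P_X$ and $\omega\ge0$, of the triples with
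\begin{equation}\label{eq:gauss}
R\le I(X;Y),\qquad R_{f_1}\ge\frac12\E\Big[\log\Big(1+\frac{\omega}{1+X^2}\Big)\Big],\qquad D\ge\E\Big[\frac1{1+X^2+\omega}\Big].
\end{equation}

\begin{theorem}\label{thm:g}
Let the help be late, $X^n=f(M)$, and let the feedback be perfect. If $g\le1$ and $D>0$, or if $0<D<1/(2g)$, then $(R,R_{f_1},D)$ is achievable if and only if it belongs to $\cR_G$.
\end{theorem}
The region is thus determined at every distortion when the peak signal-to-noise ratio of the echo is at most $0$ dB.

\section{Achievability Proofs}\label{sec:ach}
The schemes are those of \cite{chen25} and \cite{bhotw79}. Their analysis uses the standard covering, packing and conditional typicality lemmas \cite{elgamal11}.

\emph{Settings PF and LF:} The state helper covers $S^n$ by a codeword $V_{11}^n$ at a rate above $I(V_{11};S)$ and sends its index. It then finds $V_{12}^n$ in a superposed codebook of rate above $I(V_{12};S|V_{11})$ and sends a bin index. For each $v_{11}^n$, a channel codebook is drawn from $P_{X|V_{11}}$. Averaged over this codebook, the triples $(X_i,Y_i,Z_i)$ are conditionally independent given $(S^n,V_{11}^n,V_{12}^n)$, so all sequences are jointly typical with high probability. The receiver recomputes $V_{11}^n$ from $S^n$ and decodes if $R<I(X;Y|S,V_{11})$.

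The feedback helper sends a random bin index of $Z^n$. The sender can decode $Z^n$ and then $V_{12}^n$ if their bin rates exceed $H(Z|X,V_{11})$ and $I(V_{12};S|X,Z,V_{11})$. It can decode $V_{12}^n$ and then $Z^n$ if their bin rates exceed $I(V_{12};S|V_{11})$ and $H(Z|X,V_{11},V_{12})$. These are the two corner points. The estimate is $V_{12}^n$.

\emph{Setting CF:} By time sharing we may take $Q$ constant. Averaged over a random channel codebook, $(X_i,S_i,Z_i)$ is i.i.d. We apply Berger--Tung coding to the sources $S$ and $(X,Z)$ with decoder side information $X$ \cite{wa08}. Decoding $V_2^n$ first gives the stated rates and mean distortion at most $D+\epsilon$. By Markov's inequality, a codebook has distortion at most $D+2\epsilon$ with probability bounded away from zero. Since the mean error probability vanishes, some codebook meets both requirements.

\emph{Theorem \ref{thm:g}:} The same argument applies with Wyner--Ziv coding \cite{wyner78}, side information $(X,Z)$, and the test channel $\sqrt\omega S+N_0$, where $N_0$ is an independent standard Gaussian.

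\section{Converse Proofs}\label{sec:conv}
We write $J_1=M_{f_1}$ and $J_2=M_{f_2}$. For $\theta,\lambda,\beta\ge0$, let
\[
\cL=R_{f_1}+\theta R_{f_2}+\lambda D-\beta R,
\]
with $\theta=0$ when the feedback is perfect. We call $(\theta,\lambda,\beta)$ \emph{tight} if no achievable tuple has a smaller value of $\cL$ than the infimum over the single-letter region. We first show that weights with large $\lambda$ are tight, and then deduce the theorems.

\subsection{An Enhanced Observation and a Rounding Lemma}
Put $p=\min_sP_S(s)$, $\Delta=\min_{\hat s\ne s}d(s,\hat s)$ and $\bar d=\max d$. Let $\Gamma\ge1$ be the largest ratio $P_{Z|XS}(z|x,s)/P_{Z|XS}(z|x,s')$ of two nonzero entries. For $0<\gamma<1$, define the channel
\[
\N_\gamma(t|s)=(1-\gamma)\mathbb I\{t=s\}+\gamma P_{S|K}(t|k(s)).
\]
If $(S,T)\sim P_S\N_\gamma$, then the pair is exchangeable and $k(T)=K$. Moreover, $\N_\gamma(t|s)\ge\nu:=\gamma p$ whenever $k(t)=k(s)$. For $\gamma\le1/(2\Gamma)$, set
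\[
P'(z|x,t)=\frac{1}{1-\gamma}\Big(P_{Z|XS}(z|x,t)-\gamma\sum_sP_{S|K}(s|k(t))P_{Z|XS}(z|x,s)\Big).
\]
The bracket lies between $\frac12P_{Z|XS}(z|x,t)$ and $P_{Z|XS}(z|x,t)$. So $P'$ is a channel with the same zeros as $P_{Z|XS}$, and its ratios are at most $2\Gamma$. Also, $\sum_t\N_\gamma(t|s)P'(z|x,t)=P_{Z|XS}(z|x,s)$. We may therefore generate each $T_i$ from $S_i$ by $\N_\gamma$, and then $Z_i$ from $(X_i,T_i)$ by $P'$. This preserves the law of $(M,S^n,Z^n)$, and $M$ is independent of $(S^n,T^n)$.

\begin{lemma}\label{lem:round}
Let $(S,T)\sim P_S\N_\gamma$, and let $U,G,\hat S$ be such that
\begin{enumerate}
\item $U-S-T$ and $S-(U,T)-\hat S$ are Markov chains;
\item $K$ is a function of $U$ and also a function of $G$;
\item $\Pr\{T=t|S,U,G\}\ge\nu/(2\Gamma)$ whenever $k(t)=K$.
\end{enumerate}
Let $0<\tau\le\nu\Delta/(4\bar d)$. Call $u$ \emph{decisive} if $\Pr\{S=s_u|U=u\}\ge1-\tau$ for some $s_u$. Define $A=s_U$ if $U$ is decisive, and $A=S$ otherwise. Then $k(A)=K$ and $\Pr\{S=A|U,A\}\ge1-\tau$. Moreover, for
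\begin{equation}\label{eq:lambda}
\lambda\ge\frac2\Delta\log\frac{2e\Gamma|\cS|}{\nu^2\tau}
\end{equation}
we have
\begin{equation}\label{eq:round}
H(S|U,T)+H(T|\hat S,G)-\lambda\E[d(S,\hat S)]\le H(S|U,A,T)+H(T|A,G)-\lambda\E[d(S,A)].
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first two claims follow from the definition. Let $\delta_A=\Pr\{A\ne\hat S\}$. We compare the three terms of \eqref{eq:round} in turn.

\emph{Distortion.} Suppose that $u$ is decisive. Every possible $t$ has $\Pr\{T=t|u\}\ge\nu$, so $\Pr\{S\ne s_u|u,t\}\le\tau/\nu$. By the second Markov chain, for $\hat s\ne s_u$,
\[
\E[d(S,\hat s)-d(S,s_u)\,|\,u,t,\hat S=\hat s]\ge\Delta-2\bar d\tau/\nu\ge\Delta/2 .
\]
If $u$ is not decisive, then $d(S,\hat S)-d(S,A)\ge\Delta\,\mathbb I\{A\neq\hat S\}$. Hence
\begin{equation}\label{eq:r1}
\E[d(S,\hat S)]-\E[d(S,A)]\ge\Delta\delta_A/2 .
\end{equation}

\emph{First entropy.} If $u$ is not decisive, then $\Pr\{S\ne\hat s|u,t\}\ge\nu\tau$ for every $\hat s$. Given $(u,t)$, the variables $S$ and $\hat S$ are independent. So $\epsilon:=\Pr\{S\ne\hat S|u,t\}\ge\nu\tau$, and Fano's inequality gives
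\[
H(A|u,t)=H(S|\hat S,u,t)\le H_b(\epsilon)+\epsilon\log|\cS|\le\epsilon\log\frac{e|\cS|}{\nu\tau}.
\]
For decisive $u$, we have $H(A|u,t)=0$. Averaging yields
\begin{equation}\label{eq:r2}
H(S|U,T)-H(S|U,A,T)\le H(A|U,T)\le\delta_A\log\frac{e|\cS|}{\nu\tau}.
\end{equation}

\emph{Second entropy.} Let $q(\cdot|a,g)$ be the law of $T$ given $(A,G)=(a,g)$. If this event has probability zero, use the law of $T$ given $G=g$. By conditions 2) and 3), $q(T|a,G)\ge\nu/(2\Gamma)$ almost surely for every $a\in\hat\cS$. Thus
\begin{equation}\label{eq:r3}
H(T|\hat S,G)\le\E[-\log q(T|\hat S,G)]\le H(T|A,G)+\delta_A\log\frac{2\Gamma}\nu .
\end{equation}
Combining \eqref{eq:r1}--\eqref{eq:r3} proves \eqref{eq:round}.
\end{IEEEproof}

We also use two elementary bounds on distributions $\pi,\pi'$:
\begin{align}
\KL(\pi\|\pi')&\ge\frac{\|\pi-\pi'\|^2}{16\tau}&&\text{if }\pi(a),\pi'(a)\ge1-\tau\text{ for some }a,\label{eq:lower}\\
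\KL(\pi\|\pi')&\le\frac{\|\pi-\pi'\|^2}{\nu}&&\text{if both are supported on a set where }\pi'\ge\nu.\label{eq:upper}
\end{align}
The second is the $\chi^2$ bound. For the first, $\KL(\pi\|\pi')\ge\sum_s(\sqrt{\pi(s)}-\sqrt{\pi'(s)})^2$, and the Cauchy--Schwarz inequality gives
\[
\tfrac14\|\pi-\pi'\|^2\le\Big(\sum_{s\ne a}|\pi(s)-\pi'(s)|\Big)^2\le4\tau\sum_{s\ne a}\big(\sqrt{\pi(s)}-\sqrt{\pi'(s)}\big)^2 .
\]

\subsection{Weighted Sums in Settings PF and LF}
\begin{proposition}\label{prop:lf}
In PF and LF with a block-positive feedback channel, $(\theta,\lambda,\beta)$ is tight whenever
\[
\lambda\ge\lambda_0(\theta):=\frac2\Delta\log\frac{256e\,\Gamma^4|\cS|\,\bar d\max\{1,\theta\}}{p^3\Delta}.
\]
\end{proposition}
\begin{IEEEproof}
For a fixed distribution \eqref{eq:pflaw}, the least value of $\cL$ is attained at a corner point and equals
\begin{equation}\label{eq:corner}
H(S)+H(Z|X,S)-H(S|X,Z,V_{11},V_{12})+(\theta-1)H_\theta+\lambda\E[d(S,V_{12})]-\beta I(X;Y|S,V_{11}).
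\end{equation}
Here $H_\theta=H(Z|X,V_{11})$ if $\theta\le1$, and $H_\theta=H(Z|X,V_{11},V_{12})$ if $\theta>1$.

Fix a code. Fano's inequality and the independence of $M$ and $S^n$ give
\begin{align}
nR&\le I(M;Y^n|S^n)+o(n)\le\sum_iI(X_i;Y_i|S_i,J_1)+o(n),\label{eq:comm}\\
nR_{f_1}&\ge I(J_1;S^n)=nH(S)-I(S^n;Z^n|M,J_1)-H(S^n|M,J_1,Z^n).\label{eq:rf1}
\end{align}
In LF, we also have $nR_{f_2}\ge H(Z^n|M,J_1)-o(n)$. Therefore, up to $o(n)$,
\begin{equation}\label{eq:multi}
n(R_{f_1}+\theta R_{f_2})\ge nH(S)+\sum_iH(Z_i|X_i,S_i)-H(S^n|M,J_1,Z^n)+(\theta-1)H(Z^n|M,J_1).
\end{equation}

Take $\gamma=1/(2\Gamma)$ and $\tau=\nu\Delta/(16\bar d\max\{1,\theta\})$, so that \eqref{eq:lambda} reads $\lambda\ge\lambda_0(\theta)$. Define
\[
U_i=(J_1,T^{n\setminus i},S_{i+1}^n,k(S_i)),\qquad G_i=(J_1,X_i,Z_i).
\]
Since $S^n-(J_1,T^n)-(M,Z^n)$ is a Markov chain,
\begin{align}
H(S^n|M,J_1,Z^n)&=H(S^n|J_1,T^n)+H(T^n|M,J_1,Z^n)-H(T^n|M,S^n,Z^n)\notag\\
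&\le\sum_i\big[H(S_i|U_i,T_i)+H(T_i|\hat S_i,G_i)-H(T_i|S_i,X_i,Z_i)\big].\label{eq:split}
\end{align}
The same chain gives $S_i-(U_i,T_i)-\hat S_i$, and $U_i-S_i-T_i$ holds by construction. Block-positivity makes $k(S_i)$ a function of $(X_i,Z_i)$. The law of $T_i$ given $(S_i,U_i,G_i)$ is proportional to $\N_\gamma(t|S_i)P'(Z_i|X_i,t)$. So Lemma \ref{lem:round} applies and produces $A_i$.

Given $J_1$, the input $X_i$ is a function of $M$ and is therefore independent of $(S_i,A_i)$. Also, $Z_i$ depends on $(J_1,A_i)$ only through $(X_i,S_i)$. With $i$ uniform, $V_{11}=(i,J_1)$ and $V_{12}=A_i$ thus define a distribution of the form \eqref{eq:pflaw}. In the same way as in \eqref{eq:split},
\[
H(S_i|A_i,G_i)=H(S_i|J_1,A_i,T_i)+H(T_i|A_i,G_i)-H(T_i|S_i,X_i,Z_i).
\]
Inserting \eqref{eq:round} into \eqref{eq:split} now gives
\begin{equation}\label{eq:after}
H(S^n|M,J_1,Z^n)-\lambda\sum_i\E[d(S_i,\hat S_i)]\le\sum_i\big[H(S_i|A_i,G_i)-\lambda\E[d(S_i,A_i)]-\chi_i\big],
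\end{equation}
where $\chi_i=I(U_i;S_i|J_1,A_i,T_i)\ge0$.

If $\theta\le1$, we use $H(Z^n|M,J_1)\le\sum_iH(Z_i|X_i,J_1)$. Then \eqref{eq:comm}, \eqref{eq:multi} and \eqref{eq:after} show that the value of $\cL$ for the code is at least \eqref{eq:corner}, up to $o(1)$.

If $\theta>1$, we note that $(M,Z^{i-1})$ is independent of $S_i$ given $U_i$. Hence
\[
H(Z^n|M,J_1)\ge\sum_iH(Z_i|X_i,U_i,A_i)\ge\sum_i\big[H(Z_i|X_i,J_1,A_i)-I(U_i;T_i|J_1,A_i)\big],
\]
where the last step is data processing. The laws of $S_i$ given $(U_i,A_i)$ and given $(J_1,A_i)$ both put mass at least $1-\tau$ on $A_i$, and both are supported on the level set of $k$ containing $A_i$. By \eqref{eq:lower} and \eqref{eq:upper},
\[
\chi_i=I(U_i;S_i|J_1,A_i)-I(U_i;T_i|J_1,A_i)\ge\Big(\frac{\nu}{16\tau}-1\Big)I(U_i;T_i|J_1,A_i)\ge(\theta-1)I(U_i;T_i|J_1,A_i).
\]
So $\chi_i$ pays for the extra term, and we again arrive at \eqref{eq:corner}.
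\end{IEEEproof}

\subsection{Weighted Sums in Setting CF}
\begin{proposition}\label{prop:cf}
In CF with a positive feedback channel, there is $\lambda_1$, depending only on $(P_S,\Gamma,d)$, such that every $(\theta,\lambda,\beta)$ with $\lambda\ge\lambda_1$ is tight.
\end{proposition}
\begin{IEEEproof}
Set
\[
\theta_0=1-\frac1\Gamma,\qquad m=\frac p{2\Gamma},\qquad\eta=\frac1{4\Gamma},\qquad\gamma=\frac{m\eta}4 .
\]
We choose $\tau\le\nu\Delta/(4\bar d)$ at the end, and let $\lambda_1$ be the right side of \eqref{eq:lambda}. The constants $c_1,c_2,c_3$ below depend only on $P_S$ and $\Gamma$, and in particular not on $\tau$.

\emph{Step 1: It suffices to treat $\theta\le\theta_0$.} We have $P_{S|XZ}(s|x,z)\ge P_S(s)/\Gamma$. So, for each $x$, the channel from $Z$ to $S$ is a mixture in which a useless channel has weight $1/\Gamma$. By convexity of mutual information in the channel, $I(V_2;S|X,Q)\le\theta_0I(V_2;Z|X,Q)$. It follows that
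\[
I(V_{12};S|Q)\le I(V_{12};S|X,V_2,Q)+\theta_0I(V_2;Z|X,Q).
\]
Thus a constant $V_2$ is optimal at $\theta_0$, and the single-letter infimum is the same for all $\theta\ge\theta_0$. The value of $\cL$ for a code is nondecreasing in $\theta$. Hence tightness at $\theta_0$ implies tightness above it.

\emph{Step 2: Rate bounds.} Fix a code and define
\[
F_i=T^{i-1},\quad W_i=T^{n\setminus i},\quad B_i=(W_i,S_{i+1}^n),\quad U_i=(J_1,B_i),\quad G_i=(M,J_2,F_i),\quad V_i=(M,J_2,W_i).
\]
Fano's inequality gives $nR\le\sum_iI(X_i;Y_i)+o(n)$. Since $(S^n,J_1)-T^n-(M,Z^n,J_2)$ is a Markov chain, we obtain, as in \cite{wa08},
\begin{align}
nR_{f_1}&\ge I(J_1;S^n|T^n)+I(J_1;T^n|M,J_2)\ge\sum_i\big[I(U_i;S_i|T_i)+I(\hat S_i;T_i|G_i)\big],\label{eq:cf1}\\
nR_{f_2}&\ge I(J_2;T^n|M)+I(J_2;Z^n|M,T^n)\ge\sum_i\big[I(G_i;T_i)+I(V_i;Z_i|X_i,T_i)\big].\label{eq:cf2}
\end{align}
We now fix $i$ and drop it from the notation. The variables $M$ and $B$ are independent. Given both, the three collections $(S,T,Z)$, $S^{i-1}$ and $Z^{n\setminus i}$ are independent. Therefore $(S,T,Z,J_1,J_2)$ has the conditional law
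\begin{equation}\label{eq:law}
P_S(s)\,\N_\gamma(t|s)\,P'(z|X,t)\,P(j_1|s,B)\,P(j_2|z,M,W).
\end{equation}
As a function of $t$, the likelihood $\sum_zP'(z|X,t)P(J_2|z,M,W)$ varies by a factor of at most $2\Gamma$. Together with \eqref{eq:law}, this verifies the hypotheses of Lemma \ref{lem:round}, and it shows that $P_{T|V}(t|V)\ge m$ for all $t$. Let $A$ be given by the lemma. Then
\begin{equation}\label{eq:cf3}
I(U;S|T)+I(\hat S;T|G)+\lambda\E[d(S,\hat S)]\ge I(A;S|T,W)+I(B;S|A,T,W)+I(A;T|G)+\lambda\E[d(S,A)],
\end{equation}
where we used $I(U,A;S|T)\ge I(B,A;S|T)$ and $I(W;S|T)=0$.

\emph{Step 3: A single-letter point.} Take $Q=(i,W)$, $V_{12}=A$ and $V_2=(M,J_2)$. By \eqref{eq:law}, this choice has the factorization required in $\cR_{CF}$. Time $i$ contributes the helper rates
\[
I(A;S|V)=I(A;S|T,W)+I(A;T|V),\qquad I(V;Z|X,W)=I(V;T)+I(V;Z|X,T).
\]
Since $H(A|T,G)\le H(A|T,F)$ and $H(A|T,V)=H(A|T,W)$, we have
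\[
I(A;T|G)-I(A;T|V)\ge I(A;V|G)-I(A;W|T,F).
\]
Also, $I(V;T)-I(G;T)=I(T;V|G)$. Comparing with \eqref{eq:cf1}, \eqref{eq:cf2} and \eqref{eq:cf3}, we see that the proposition follows from
\begin{equation}\label{eq:goal}
I(B;S|A,T,W)-I(A;W|T,F)+I(A;V|G)\ge\theta_0I(T;V|G).
\end{equation}

\emph{Step 4: Fluctuations of the test channel.} Let $\kappa_B$ be the random matrix with entries $\Pr\{A=a|S=s,B\}$. Define $\kappa_W$ and $\kappa_F$ in the same way. Because $B$ is independent of $S$, these equal $\E[\kappa_B|W]$ and $\E[\kappa_B|F]$. As $\Pr\{A\ne S|B\}\le\tau$, all three matrices have diagonal entries at least $1-\tau/p\ge1-\gamma$. Put
\[
\sigma_1^2=\E\|\kappa_B-\kappa_W\|_{\mathrm F}^2,\qquad\sigma_2^2=\E\|\kappa_W-\kappa_F\|_{\mathrm F}^2 .
\]

Given $S_{i+1}^n$, the sequence $T_{i+1}^n$ is independent of $(S,J_1,F)$. So neither the rule that defines $A$ nor the matrix $\kappa_B$ depends on $T_{i+1}^n$. For fixed $F$, the matrix $\kappa_B$ is thus a function of $S_{i+1}^n$, and $\kappa_W$ is its conditional mean given $T_{i+1}^n$. The maximal correlation of $(S,T)$ is $1-\gamma$, and that of independent copies of a pair equals that of one copy \cite{wits75}. Applying this to each entry gives $\sigma_2^2\le(1-\gamma)^2(\sigma_1^2+\sigma_2^2)$, and hence
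\begin{equation}\label{eq:maxcorr}
\sigma_2^2\le\sigma_1^2/\gamma .
\end{equation}

The channels from $T$ to $A$ given $B$, $W$ and $F$ are $\N_\gamma\kappa_B$, $\N_\gamma\kappa_W$ and $\N_\gamma\kappa_F$. All their entries are at least $\nu/2$. We apply \eqref{eq:upper} to their rows, and \eqref{eq:lower} to the rows of $\kappa_B$ and $\kappa_W$. This gives
\begin{align}
I(B;S|A,T,W)&=I(A;B|S,W)-I(A;B|T,W)\ge\Big(\frac{p^2}{16\tau}-c_1\Big)\sigma_1^2,\label{eq:slack}\\
I(A;W|T,F)&\le c_1\sigma_2^2 .\label{eq:hide}
\end{align}

\emph{Step 5: A reverse data-processing inequality.} Let $\rho_V,\rho_G$ be the laws of $T$ given $V$ and given $G$, and let $\alpha_V,\alpha_G$ be those of $A$. By \eqref{eq:law}, $\alpha_V=\rho_V\N_\gamma\kappa_W$. Since $\kappa_F$ is a function of $G$,
\begin{equation}\label{eq:decomp}
\alpha_V-\alpha_G=(\rho_V-\rho_G)\N_\gamma\kappa_F+\xi-\E[\xi|G],\qquad\xi=\rho_V\N_\gamma(\kappa_W-\kappa_F).
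\end{equation}
For each value of $V$, define a norm by
\[
|x|_*^2=\int_0^1(1-u)\sum_t\frac{x(t)^2}{(1-u)\rho_G(t)+u\rho_V(t)}\,du .
\]
It satisfies $\frac12\|x\|^2\le|x|_*^2\le\frac1{2m}\|x\|^2$, and Taylor's formula gives $\KL(\rho_V\|\rho_G)=|\rho_V-\rho_G|_*^2$.

For $\kappa\in\{\kappa_W,\kappa_F\}$, the diagonal entries of $\N_\gamma\kappa$ are at least $1-2\gamma$. So $\|x\N_\gamma\kappa-x\|\le m\eta\|x\|$ for every row vector $x$. This has two consequences. First, $|x\N_\gamma\kappa_F|_*\ge(1-\eta)|x|_*$. Second, $\alpha_V\le(1+\eta)\rho_V$ entrywise, and by averaging $\alpha_G\le(1+\eta)\rho_G$. Taylor's formula for the pair $(\alpha_V,\alpha_G)$ then gives
\[
|\alpha_V-\alpha_G|_*^2\le(1+\eta)\KL(\alpha_V\|\alpha_G).
\]
From \eqref{eq:decomp},
\[
(1-\eta)|\rho_V-\rho_G|_*\le|\alpha_V-\alpha_G|_*+\big|\xi-\E[\xi|G]\big|_* .
\]
We square this, use $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$, and take expectations. The result is
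\[
(1-\eta)^2I(T;V|G)\le(1+\eta)^2I(A;V|G)+c_2\sigma_2^2 .
\]
Since $(1-\eta)^2/(1+\eta)^2\ge1-4\eta=\theta_0$, we conclude that
\begin{equation}\label{eq:reverse}
I(A;V|G)\ge\theta_0I(T;V|G)-c_2\sigma_2^2 .
\end{equation}

By \eqref{eq:maxcorr}, \eqref{eq:slack}, \eqref{eq:hide} and \eqref{eq:reverse}, the left side of \eqref{eq:goal} minus its right side is at least $\big(p^2/(16\tau)-c_3\big)\sigma_1^2$, where $c_3=c_1+(c_1+c_2)/\gamma$. Choosing $\tau\le p^2/(16c_3)$ proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Converse of Theorems \ref{thm:lf} and \ref{thm:cf}}\label{sec:price}
Let $r(R,R_{f_2},D)$ be the least $R_{f_1}$ in the single-letter region under consideration, where we also allow $R<0$. This function is convex and monotone in each argument. At an interior point of its domain it has a subgradient $(\beta,-\theta,-\lambda)$ with $\theta,\lambda,\beta\ge0$, and an optimal distribution at that point minimizes $\cL$. If these weights are tight, every achievable $R_{f_1}$ is at least $r$.

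It suffices to treat interior points. Indeed, the usual channel coding converse confines $R$ to the domain of $r$. A boundary point becomes interior when we decrease $R$ and increase $R_{f_2}$ and $D$ slightly, and the regions are closed.

Let $S_\epsilon$ be the output of $\N_\epsilon$ with input $S$. We use the following fact about a finite random variable $O$ with $O-S-S_\epsilon$:
\begin{equation}\label{eq:fact}
H(S|O,K)>0\quad\Longrightarrow\quad H(S|O,S_\epsilon)/\epsilon\to\infty\ \text{ as }\epsilon\to0 .
\end{equation}
To see this, choose $o$ and $s\ne s'$ with $k(s)=k(s')$ that are both possible given $O=o$. The event $\{O=o,S=s,S_\epsilon=s'\}$ has probability of order $\epsilon$, and on it the posterior probability of $S$ is $O(\epsilon)$. In particular, \eqref{eq:fact} applies to $O=T$, where we now fix $\gamma=1/(2\Gamma)$.

Let $D\le\Delta/2$. By Fano's inequality, an optimal distribution satisfies
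\[
H(S|V_{12})\le\phi(D):=H_b(D/\Delta)+(D/\Delta)\log|\cS| .
\]
We perturb it by feeding $S_\epsilon$ instead of $S$ into the state helper's test channel, which is $P_{V_{11}V_{12}|S}$ or $P_{V_{12}|SQ}$. The distortion grows by at most $\bar d\epsilon$. All auxiliary variables, together with $X$ and $Z$, can now be generated from $(S_\epsilon,T)$. So the entropy of $S$ given these variables was at most $\phi(D)$ before, and is at least $H(S|S_\epsilon,T)$ afterwards.

In CF, we have $I(V_{12};S|X,V_2,Q)=H(S|X,V_2,Q)-H(S|V_{12},X,V_2,Q)$, and only the last entropy and the distortion change. Minimality of $\cL$ gives
\[
H(S|S_\epsilon,T)\le\lambda\bar d\epsilon+\phi(D).
\]
By \eqref{eq:fact}, we can fix $\epsilon$ with $H(S|S_\epsilon,T)>\lambda_1\bar d\epsilon$. For all small enough $D$ this forces $\lambda\ge\lambda_1$, whatever the rates. Proposition \ref{prop:cf} then proves Theorem \ref{thm:cf}.

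In PF and LF, the other information terms in \eqref{eq:corner} change by $O(\epsilon)$, uniformly in the distribution. For $H(Z|X,S)$ and $I(X;Y|S,V_{11})$, this holds because they are linear in $P_{SV_{11}}$. For $H_\theta$, write $H(Z|X,V)=H(K|V)+H(Z|X,V,K)$, with $V=V_{11}$ or $V=(V_{11},V_{12})$. The law of $(X,V,K)$ is unchanged. The law of $Z$ given $(X,V,K)$ moves by at most $2\epsilon$ and keeps its support, on which it is at least the smallest nonzero entry of $P_{Z|XS}$. Hence, for a constant $c_4$ that depends only on the channel,
\begin{equation}\label{eq:pert}
H(S|S_\epsilon,T)\le\lambda\bar d\epsilon+c_4(1+\theta+\beta)\epsilon+\phi(D).
\end{equation}

Suppose that $(R,R_{f_2})$ has margin $\delta$. The choice $V_{11}=V_{12}=S$ gives $r(R+\delta,R_{f_2}-\delta,D)\le H(S)$. Since $r\ge0$, the subgradient satisfies $\theta+\beta\le H(S)/\delta$. Choosing first $\epsilon$ and then $D$ small in \eqref{eq:pert} forces $\lambda\ge\lambda_0(H(S)/\delta)$. Proposition \ref{prop:lf} then proves Theorem \ref{thm:lf}.

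\subsection{Converse of Theorem \ref{thm:pf}}
Here the threshold must be uniform up to the largest rate $R^*=\max_{P_{X|S}}I(X;Y|S)$. Suppose that no threshold exists. Then there are interior points $(R_\ell,D_\ell)$ with $D_\ell\to0$ whose weights $(0,\lambda_\ell,\beta_\ell)$ are not tight. By Proposition \ref{prop:lf}, $\lambda_\ell<\lambda_0:=\lambda_0(0)$. By \eqref{eq:fact} and \eqref{eq:pert}, $\beta_\ell\to\infty$. We distinguish two cases, according to the capacity-achieving input distributions of the channels $P_{Y|X,S=s}$.

\emph{Case 1: Two distinct states share such a distribution.} In the optimal distribution at $(R_\ell,D_\ell)$, keep $P_{SV_{11}X}$ and replace $V_{12}$ by $S_\epsilon$. Minimality of \eqref{eq:corner} gives
\[
H(S|V_{11},X,Z,S_\epsilon)\le\lambda_0\bar d\epsilon+\phi(D_\ell).
\]
Pass to a subsequence along which $P_{SV_{11}X}$ converges. By \eqref{eq:fact}, the limit has $H(S|V_{11},X,Z)=0$, and positivity then gives $H(S|V_{11})=0$. So the minimum of $\cL+\beta_\ell R^*$ is at least $I(V_{11};S)=H(S)-o(1)$.

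Now let $V_{11}$ be $S$ with the two states merged, use capacity-achieving inputs, and put $V_{12}=S_\epsilon$. This choice has $R=R^*$ and
\[
\cL+\beta_\ell R^*\le H(S)-H(S|V_{11},X,Z,S_\epsilon)+\lambda_0\bar d\epsilon .
\]
For a small fixed $\epsilon$, \eqref{eq:fact} shows that the right side is a constant below $H(S)$. This is a contradiction.

\emph{Case 2: No two states share such a distribution.} By compactness, there is $\zeta>0$ such that each input distribution comes within $\zeta$ of capacity in at most one state. Choose $\tau>0$ with $e^{-\lambda_0\Delta}+\Gamma\tau e^{\lambda_0\bar d}\le1$. We show that $(0,\lambda,\beta)$ is tight whenever $\lambda\le\lambda_0$ and $\beta\tau\zeta\ge\log|\cS|$.

For any code, \eqref{eq:rf1} and the bound $I(S^n;Z^n|M,J_1)\le\sum_iI(S_i;Z_i|X_i,J_1)$ give
\begin{equation}\label{eq:case2}
nR_{f_1}\ge\sum_i\big[I(J_1;S_i)+I(\hat S_i;S_i|J_1,X_i,Z_i)\big].
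\end{equation}
We define the auxiliary variables separately for each time $i$ and each value $j$ of $J_1$.

Suppose first that $\Pr\{S_i=a|J_1=j\}\ge1-\tau$ for some $a$. The law $\pi$ of $S_i$ given $(J_1,X_i,Z_i)=(j,x,z)$ has $\pi(a)\ge1-\Gamma\tau$. For every $\hat s$,
\[
\sum_s\pi(s)e^{\lambda[d(s,a)-d(s,\hat s)]}\le1 ,
\]
because this holds at $\lambda=0$ and at $\lambda=\lambda_0$, and the left side is convex in $\lambda$. The inequality $\KL(\pi'\|\pi)\ge\E_{\pi'}[f]-\log\E_\pi[e^f]$ then yields
\[
I(\hat S_i;S_i|j,x,z)+\lambda\E[d(S_i,\hat S_i)|j,x,z]\ge\lambda\E[d(S_i,a)|j,x,z].
\]
We set $V_{11}=(i,j)$ and $V_{12}=a$, and keep the input distribution.

If there is no such $a$, we set $V_{11}=(i,j,S_i)$ and $V_{12}=S_i$, and use a capacity-achieving input for the state $S_i$. Given $(i,j)$, this adds at most $\log|\cS|$ to the helper rate and at least $\tau\zeta$ to the communication rate, and the distortion becomes zero.

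In neither case does the weighted sum given by \eqref{eq:comm} and \eqref{eq:case2} increase. So the weights are tight for large $\ell$, which is again a contradiction. This proves Theorem \ref{thm:pf}.

\subsection{Converse of Theorem \ref{thm:g}}
Put $b_x=g-x^2$. Let $Z_i'=\sqrt{b_{X_i}}S_i+N_i'$ with fresh standard Gaussian noise $N_i'$, and let $T_i=(X_iZ_i+\sqrt{b_{X_i}}Z_i')/\sqrt g$. Then $T_i$ equals $\sqrt gS_i$ plus standard Gaussian noise, and $(S^n,T^n)$ is independent of $M$. The pair $(Z_i,Z_i')$ is a function of $(X_i,T_i)$ and independent noise. With $U_i=(J_1,T^{n\setminus i},S_{i+1}^n)$,
\begin{equation}\label{eq:g1}
nR_{f_1}\ge I(J_1;S^n|T^n)+I(J_1;Z'^n|M,Z^n)\ge\sum_i\big[I(U_i;S_i|T_i)+I(\hat S_i;Z_i'|X_i,Z_i)\big].
\end{equation}

Fix $i$. Write the minimum mean squared error of $S$ given $(U,T)$ as $1/(1+g+\omega)$, with $\omega\ge0$. Let $D_x=\E[(S-\hat S)^2|X=x]$. The Gaussian maximum entropy bound gives
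\begin{equation}\label{eq:g2}
I(U;S|T)\ge\frac12\log\frac{1+g+\omega}{1+g},\qquad I(\hat S;Z'|Z,X=x)\ge\frac12\log\frac{(1+g)/(1+x^2)}{1+b_xD_x}.
\end{equation}
Given $X=x$, a linear combination of $\hat S$ and $Z'$ estimates $S$ with error $D_x/(1+b_xD_x)$. Moreover, $(S,U,T)$ is independent of $X$, and $S-(U,T)-(X,\hat S,Z')$ is a Markov chain. So this error is at least $1/(1+g+\omega)$, which means that $D_x\ge1/(1+x^2+\omega)$.

If $\lambda\ge g/2$, then $\lambda D_x-\frac12\log(1+b_xD_x)$ is nondecreasing in $D_x$. Substituting the lower bound on $D_x$ into \eqref{eq:g1} and \eqref{eq:g2} gives
\begin{equation}\label{eq:g3}
R_{f_1}+\lambda D\ge\frac1n\sum_i\E\Big[\frac12\log\Big(1+\frac{\omega_i}{1+X_i^2}\Big)+\frac\lambda{1+X_i^2+\omega_i}\Big].
\end{equation}
Together with $nR\le\sum_iI(X_i;Y_i)+o(n)$, this shows that all weights with $\lambda\ge g/2$ are tight.

Suppose that $g\le1$. At $\lambda=\frac12$, each term of \eqref{eq:g3} is smallest at $\omega_i=0$. For $\lambda<\frac12$, we have $R_{f_1}+\lambda D\ge2\lambda(R_{f_1}+D/2)$, so \eqref{eq:g3} holds with $\omega_i=0$. Hence all weights are tight.

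Suppose that $g>1$ and $D<1/(2g)$. In any mixture of the points \eqref{eq:gauss}, replace each $\omega$ by $\min\{\omega,g-1\}$. This does not increase $R_{f_1}+gD/2$, and it raises the distortion to at least $1/(2g)$. So a subgradient of $r$ at $D$ must have $\lambda\ge g/2$. In both cases, the argument at the start of Section \ref{sec:price} completes the proof.

\section{Conclusion}
For finite positive feedback channels and distortion measures that vanish exactly for correct estimates, we determined the small-distortion region of ISAC with a message-oblivious state helper in settings PF and CF, and at interior rate pairs in setting LF. Quantization and binning are optimal in this range, so no choice of channel code lets the helper do better. The result for CF also settles the one-helper problem at small distortion for full-support sources.

We did not optimize the finite-alphabet thresholds, and those given by the proofs are small. The proofs do not cover larger distortions outside the Gaussian example, general patterns of zeros in the feedback channel, or early help combined with lossy feedback or an uninformed receiver.

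\end{document}
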